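\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\ct}{\mathsf{H}}
\title{Detection limits for the elementary chirp model\\ with many components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how many elementary chirps a signal can contain before $N$ samples of it become indistinguishable from white Gaussian noise of unknown variance. We first take $p\ge N$ independent components with uniform frequency rates and identically distributed amplitudes (bounded, Gaussian, or a sum of the two). At a fixed signal-to-noise ratio, the threshold is $p\asymp N\sqrt{\log N}$ if a certain third moment of the amplitudes vanishes, and $p\asymp N\log N$ otherwise. We find the exact limit of the total variation distance, and an optimal test in the critical window. The noiseless case is included when the amplitudes have a Gaussian part. We then allow arbitrary components, with amplitudes at most the norm of the signal and signal-to-noise ratio $s$ between a constant and $N$. Least squares detects every such signal with up to $cN\log(1+s)/\log N$ components. We construct signals with $CN\{\log(1+s)+\log\log N\}/\log N$ components that defeat every test. These two bounds agree in order when $s\ge\log N$.
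\end{abstract}

\noindent\textit{\textbf{Index Terms-}} Elementary chirp model, number of components, unknown noise variance, detection threshold, minimax lower bound, periodogram-type function, sums of squares.

\section{Introduction}
The subject of this paper is the multiple-component elementary chirp model
\begin{equation}\label{model}
y(t)=\sum_{k=1}^{p}A_ke^{i\beta_kt^2}+\epsilon(t),\qquad t=1,\dots,N,
\end{equation}
with complex amplitudes $A_k$, frequency rates $\beta_k\in[0,2\pi)$ and noise $\epsilon(t)$.

Mittal, Grover, Kundu and Mitra \cite{source} studied least squares and sequential estimation for \eqref{model}. Faster algorithms appear in \cite{efficient}, and a related model in \cite{chirplike}. The theory in these papers keeps $p$ fixed. For unknown $p$, Theorem 10 of \cite{source} states that the amplitudes of superfluous fitted components tend to zero. This gives a way to decide whether any chirp remains in the data without knowing the noise variance. The data example of \cite{source}, however, fits 85 components to 400 observations. The decision that only noise remains is based there on the residual sum of squares and the Ljung--Box test. We ask how large $p$ can be before no method can make such a decision.

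For random components the answer is arithmetic. The equation $t_1^2+t_2^2=u_1^2+u_2^2$ has of order $N^2\log N$ solutions in $[1,N]$, and there are of order $N\log N$ Pythagorean triples. We show that, at a fixed signal-to-noise ratio (SNR), these counts lead to the thresholds $N\sqrt{\log N}$ and $N\log N$. A third moment of the amplitudes decides which one applies. Thus detection remains possible with more components than observations. For arbitrary components the threshold is much smaller. At a fixed SNR, its order lies between $N/\log N$ and $N\log\log N/\log N$, and least squares attains the first of these.

Detection of sinusoids goes back to Fisher \cite{fisher}; see \cite{jn} for minimax results with known variance. The closest earlier result that we know is Theorem 4.5 of Ingster, Tsybakov and Verzelen \cite{itv}, on regression with unknown variance and an i.i.d.\ Gaussian design with $m$ columns. It shows that $p=m^{1-b}$ nonzero coefficients, with $b>1/2$, are undetectable when $p\log m/N\to\infty$. That result does not apply here. The chirp dictionary is deterministic, and its roughly $N^2$ resolvable frequency rates put the problem on the excluded boundary $b=1/2$. Our formula for the total variation distance is analogous to that of R\'acz and Richey \cite{rr} for Wishart matrices, where explicit densities are available. We know of no earlier detection threshold for \eqref{model} with growing $p$.

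The proofs use several existing ideas: Bergstr\"om's expansion of a convolution power \cite{berg}, the fourth moment theorem \cite{np}, the barrier method \cite{bss,sv}, geometric power allocation from sparse regression codes \cite{vst}, and Maurey's sampling argument \cite{pisier}. They do not use the theorems of \cite{source}.

Section 2 treats random components and Section 3 treats arbitrary components. Section 4 concludes, and the appendices contain all the proofs.

\section{Elementary Chirp Model with Random Components}
We use the following assumption throughout. It is a special case of the noise assumption in \cite{source}, so our lower bounds apply in that setting.

\begin{assumption}\label{noise}
The $\epsilon(t)$ are i.i.d.\ circular complex Gaussian variables with variance $\sigma^2$, independent of the signal. The value of $\sigma^2$ is unknown.
\end{assumption}

Write $\psi_\beta=(e^{i\beta t^2})_{t=1}^N$, and let $\gamma_v$ be the law of $N$ i.i.d.\ circular complex Gaussian variables of variance $v$. The periodogram-type function of $y$ is $I(\beta)=|\psi_\beta^\ct y|^2/N$. We write $\E_\beta$ for the average over $\beta\in[0,2\pi)$, and $\Phi$ for the standard normal distribution function. In this section the total power is normalized to one, and $\theta$ is the share belonging to the signal.

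\begin{assumption}\label{random}
We have $p\ge N$, $A_k=\sqrt{\theta/p}\,a_k$ and $\sigma^2=1-\theta$, where $p$ and $\theta\in(0,1]$ may depend on $N$. All the $a_k$ and $\beta_k$ are independent, and each $\beta_k$ is uniform on $[0,2\pi)$. Each $a_k$ has the fixed law of $a=b+\rho g$, where $b$ is bounded, $g$ is an independent standard circular Gaussian variable, $\rho\ge0$ and $\E|a|^2=1$. If $\rho=0$, then $\theta$ is bounded away from one.
\end{assumption}

This covers constant, constant-modulus, Rayleigh and Rician amplitudes. The last two may be observed without noise.

\subsection{Detection Threshold}
Let $P_N$ be the law of $y$. Put $\tau=\E(a|a|^2)$, $\kappa=\E|a|^4$ and
\begin{equation}\label{lambda}
\lambda_N=
\begin{cases}
\dfrac{\sqrt{2\log2}}{\pi}\,\kappa\,\theta^2\,\dfrac{N\sqrt{\log N}}{p},&\tau=0,\\[3mm]
|\tau|\left(\dfrac{\theta^3N\log N}{\pi p}\right)^{1/2},&\tau\ne0.
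\end{cases}
\end{equation}

\begin{theorem}\label{tv}
Suppose that Assumptions \ref{noise} and \ref{random} hold and that $\lambda_N\to\lambda\in[0,\infty]$. Then
\[
d_{\rm TV}(P_N,\gamma_1)\longrightarrow 2\Phi(\lambda/2)-1\qquad\text{as }N\to\infty.
\]
\end{theorem}
\textit{Proof.} See Appendix B.1.\medskip

For example, a noiseless sum of $p\gg N\sqrt{\log N}$ random elementary chirps with Gaussian amplitudes cannot be told apart from pure noise.

\subsection{Optimal Tests}
Let $M_j=\E_\beta I(\beta)^j$, so that $M_1=\|y\|^2/N$. For $\tau=0$, define
\[
\widehat T=\frac{\pi N}{\sqrt{32\log2\,\log N}}\left(\frac{M_2}{M_1^2}-2\right).
\]
For $\tau\ne0$, define
\[
\widehat T=\left(\frac{\pi}{M_1^3N\log N}\right)^{1/2}
\operatorname{Re}\Bigg\{\frac{\bar\tau}{|\tau|}\sum_{t_1^2+t_2^2=t_3^2}y(t_1)y(t_2)\overline{y(t_3)}\Bigg\},
\]
where the sum is over ordered triples in $[1,N]$. The second statistic is in the spirit of bispectral tests \cite{hinich}. Both statistics are scale invariant, so neither requires $\sigma^2$.

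\begin{theorem}\label{lan}
Suppose that Assumptions \ref{noise} and \ref{random} hold and that $\lambda_N\to\lambda<\infty$.
\begin{enumerate}
\item[(a)] Under $\gamma_1$, we have $\log(dP_N/d\gamma_1)=\lambda\widehat T-\lambda^2/2+o_P(1)$.
\item[(b)] The limit law of $\widehat T$ is $\mathcal N(0,1)$ under every $\gamma_v$ with $v>0$, and $\mathcal N(\lambda,1)$ under $P_N$. Rejecting when $\widehat T>z_\alpha=\Phi^{-1}(1-\alpha)$ gives limiting power $\Phi(\lambda-z_\alpha)$. No test of asymptotic level $\alpha$ does better.
\item[(c)] The Ljung--Box statistic with any fixed number of lags has the same limit law under $P_N$ as under $\gamma_1$.
\end{enumerate}
\end{theorem}
\textit{Proof.} See Appendix B.1.\medskip

Thus the limiting power of the Ljung--Box test equals its level throughout the critical window, even where the power of $\widehat T$ is close to one.

\section{Elementary Chirp Model with Arbitrary Components}
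We now drop Assumption \ref{random}. Let $\mathcal C_p$ be the set of signals $x=\sum_{k=1}^pA_k\psi_{\beta_k}$ with $|A_k|\le\|x\|$ for all $k$, where $\|\cdot\|$ is the Euclidean norm. This is a mild, scale-invariant version of the bounded parameter space in \cite{source}. For a signal of unit power, it allows amplitudes as large as $\sqrt N$. The minimax risk of detection at SNR $s$ is
\[
\mathcal R_N(p,s)=\inf_\phi\Big\{\sup_{\sigma>0}\E_{0,\sigma}\phi
+\sup_{\sigma>0,\ x\in\mathcal C_p,\ \|x\|^2\ge sN\sigma^2}\E_{x,\sigma}(1-\phi)\Big\},
\]
where $\phi$ ranges over all tests. Guessing has risk one.

\begin{assumption}\label{snr}
The ratio $s$ may depend on $N$, and $s_0\le s\le N$ for a constant $s_0>0$.
\end{assumption}

\subsection{Least Squares Test}
A covering argument shows what the residual sum of squares achieves.

\begin{theorem}\label{upper}
Suppose that Assumptions \ref{noise} and \ref{snr} hold and that
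\[
p\le \frac{N\log(1+s)}{30\log N}.
\]
Then $\mathcal R_N(p,s)\to0$. This is achieved by the test that rejects when
$\inf_{x\in\mathcal C_p}\|y-x\|^2\le(1+s)^{-1/2}\|y\|^2$.
\end{theorem}
\textit{Proof.} See Appendix B.2.

\subsection{Lower Bound for All Tests}
Lower bounds are usually proved by drawing the components independently. By Theorem \ref{tv}, such components are still detectable at $p=N$ when the SNR is fixed. We therefore construct dependent ones. We approximate a Gaussian vector by chirps, remove the peaks of the residual by sequential least squares, and represent what is left by unbiased random sampling.

\begin{theorem}\label{lower}
Suppose that Assumptions \ref{noise} and \ref{snr} hold and that
\[
p\ge\frac{22N\{\log(1+s)+5\log\log N\}}{\log N}.
\]
Then $\mathcal R_N(p,s)\to1$. More precisely, take $\sigma=1$. There is a random signal $x$ such that $x\in\mathcal C_p$ and $\|x\|^2\ge sN$ with probability tending to one, and such that the law of $x+\epsilon$ is within $o(1)$ of $\gamma_{v}$ in total variation, for some $v=1+2s+o(1)$.
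\end{theorem}
\textit{Proof.} See Appendix B.2.\medskip

\noindent\textbf{Remark:} The two indistinguishable models have noise variances $1$ and $1+2s+o(1)$. So in this range the noise variance has no estimator that is uniformly consistent in relative error. At a fixed SNR, this already happens with $p=o(N)$.

\section{Conclusion}
We have studied how far the number of elementary chirps can grow before signal and noise become indistinguishable. For the random model of Section 2, we obtained the threshold, its constant and an optimal test. For arbitrary signals in $\mathcal C_p$, least squares handles the optimal order $N\log s/\log N$ of components when $\log N\le s\le N$. At a fixed SNR, our two bounds differ by a factor of order $\log\log N$, and we have not closed this gap.

\section*{Appendix A}
From now on, $L=\log N$, the letter $C$ denotes a constant, and $N$ is sufficiently large.

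\subsection*{A.1\quad Counting sums of squares}
Let $r_{jk}$ count the solutions of
\begin{equation}\label{squares}
t_1^2+\dots+t_j^2=u_1^2+\dots+u_k^2
\end{equation}
in integers from $[1,N]$. With $S(\beta)=\sum_{t\le N}e^{i\beta t^2}$, we have $r_{22}=\E_\beta|S|^4$ and
\begin{equation}\label{trivial}
r_{jk}\le\E_\beta|S|^{j+k}\le N^{j+k-4}r_{22}\qquad(j+k\ge4).
\end{equation}
The following estimates are of a classical kind and are included for completeness.

\begin{lemma}\label{count}
(a) $r_{22}\sim8\pi^{-2}(\log2)N^2L$.
(b) For each fixed $u_1$, the number of solutions counted by $r_{22}$ is $O(NL^2)$, uniformly in $u_1$.
(c) $r_{21}\sim NL/\pi$ and $r_{31}=O(N^2)$.
\end{lemma}
\textit{Proof.} A solution of $t_1^2-u_1^2=u_2^2-t_2^2\ne0$ can be written uniquely as
\[
t_1-u_1=cj,\quad t_1+u_1=dk,\quad u_2-t_2=dj,\quad u_2+t_2=ck,
\]
with integers $c,d,k>0$, $j\ne0$ and $\gcd(c,d)=1$.

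(a) The cases $t_1=u_1$ and $c=d$ contribute $O(N^2)$. By symmetry, the rest is four times the count with $j>0$ and $d<c\le2N$. For fixed $(c,d)$, the range conditions become
\[
j>0,\qquad cj<dk,\qquad dj+ck\le2N.
\]
This triangle has area $2N^2d/\{c(c^2+d^2)\}$ and diameter $O(N/c)$. The parity conditions are $cj\equiv dk$ and $dj\equiv ck\pmod2$. They define a lattice of density $1/2$ if $c,d$ are both odd, and $1/4$ otherwise. The lattice point errors, each $O(N/c+1)$, sum to $O(N^2)$. Coprime pairs of the two types have densities $2/\pi^2$ and $4/\pi^2$. Partial summation gives
\[
r_{22}\sim4\cdot\frac{2}{\pi^2}\int_1^{2N}\!\!\int_0^c\frac{2N^2d}{c(c^2+d^2)}\,\mathrm dd\,\mathrm dc
\sim\frac{8\log2}{\pi^2}N^2L.
\]

(b) The case $t_1=u_1$ contributes $N$. Otherwise $dk-cj=2u_1$ and $\max(c,d)\max(|j|,k)\le2N$. Hence one of the pairs $(c,d)$ and $(j,k)$ has maximum norm $m\le\sqrt{2N}$. Fix this pair and let $e$ be its greatest common divisor. The other pair lies in a square of side $4N/m$, on a line whose integer points are $m/e$ apart in the maximum norm. It therefore has at most $1+4Ne/m^2$ values. There are $O(N)$ choices of the fixed pair, and the sum of $e/m^2$ over them is $O(L^2)$.

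(c) Lehmer \cite{lehmer} proved that the number of primitive Pythagorean triangles with hypotenuse at most $X$ is asymptotic to $X/(2\pi)$. Summing over multiples and over both orders of the legs gives $r_{21}\sim NL/\pi$. By Hurwitz's formula (see \cite{olds}), the number of representations of $n^2$ by three integer squares is
\[
6\prod_{\ell^e\|n}\Big\{\ell^e+\big(1-(-1)^{(\ell-1)/2}\big)\frac{\ell^e-1}{\ell-1}\Big\}
\le6n\sum_{d|n}\frac{2^{\omega(d)}}{d}.
\]
Here the product is over odd primes, and $\omega$ counts distinct prime factors. The sum over $n\le N$ is at most $6N^2\sum_d2^{\omega(d)}d^{-2}=O(N^2)$. \hfill$\square$

\subsection*{A.2\quad Gaussian comparison}
Let $|\nu|$ be the total variation norm of a signed measure $\nu$ on $\mathbb C^N$. When all exponential moments exist, put
\[
\widehat\nu(z,w)=\int e^{z\cdot y+w\cdot\bar y}\,d\nu(y),\qquad z,w\in\mathbb C^N,
\]
where the dot product is bilinear. Then $\widehat\gamma_v=e^{vQ}$ with $Q=z\cdot w$. For a power series $F$ in the $2N$ variables $(z,w)$, with coefficients $F_\alpha$, define
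\[
\|F\|_v^2=\sum_\alpha\alpha!\,|F_\alpha|^2v^{-|\alpha|}.
\]

We use the standard Hermite (Segal--Bargmann) isometry \cite{janson}. If $\|F\|_v<\infty$, there is a function $\mathcal H_vF$ of $L^2(\gamma_v)$ norm $\|F\|_v$ such that the measure $(\mathcal H_vF)\gamma_v$ has transform $Fe^{vQ}$. The map $\mathcal H_1$ sends $z_t$ to $\overline{y(t)}$, $w_t$ to $y(t)$, and products to Wick products. In particular, it sends homogeneous polynomials of degree $n$ into the $n$th Wiener chaos. We have
\begin{equation}\label{tools}
|\nu*\gamma_v|\le\|\widehat\nu\|_v,\qquad
\Big\|\prod_{j=1}^mF_j\Big\|_v\le\prod_{j=1}^m\|F_j\|_{v/m},\qquad
\Big\|\frac{Q^k}{k!}\Big\|_v^2\le\Big(\frac N{v^2}\Big)^k.
\end{equation}
The first bound follows from the isometry. The second follows from Cauchy--Schwarz, since $\sum_{\alpha_1+\dots+\alpha_m=\alpha}\prod_j(1/\alpha_j!)=m^{|\alpha|}/\alpha!$. In the third, the left side equals $\binom{N+k-1}{k}v^{-2k}$.

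For a random vector $\xi$, the part of its transform of degree $j$ in $z$ and degree $k$ in $w$ has squared norm
\begin{equation}\label{moments}
\frac{v^{-j-k}}{j!\,k!}\sum_{t,u}\big|\E\,\xi_{t_1}\cdots\xi_{t_j}\bar\xi_{u_1}\cdots\bar\xi_{u_k}\big|^2
\le\frac{v^{-j-k}}{j!\,k!}\,\E|\xi^\ct\xi'|^{j+k},
\end{equation}
where $\xi'$ is an independent copy. Let $\mu_\delta$ be the law of $\sqrt\delta\,a\psi_\beta$, with $\beta$ uniform and independent of $a$. Then
\begin{equation}\label{single}
\widehat\mu_\delta=\sum_{j,k\ge0}\frac{\delta^{(j+k)/2}\,\E(a^j\bar a^k)}{j!\,k!}R_{jk},
\qquad\|R_{jk}\|_v^2=j!\,k!\,r_{jk}\,v^{-j-k}.
\end{equation}
Here $R_{jk}$ is the sum of $z_{t_1}\cdots z_{t_j}w_{u_1}\cdots w_{u_k}$ over the solutions of \eqref{squares}. Note that $R_{00}=1$, $R_{11}=Q$, and $R_{j0}=R_{0j}=0$ for $j\ge1$.

\section*{Appendix B}
\subsection*{B.1\quad Proofs for random components}
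Multiplying $y$ by a constant of modulus one, we may assume that $\tau\ge0$. Define
\[
f=\frac{R_{22}}{2\sqrt{r_{22}}},\ \ n=4\quad\text{if }\tau=0;
\qquad
f=\frac{R_{21}+R_{12}}{2\sqrt{r_{21}}},\ \ n=3\quad\text{if }\tau>0.
\]
Then $f$ has degree $n$, $\|f\|_1=1$, and $T=\mathcal H_1f$ is real. Let $\He_j$ be the monic Hermite polynomials for $\mathcal N(0,1)$.

\begin{lemma}\label{chaos}
Under $\gamma_1$, $T$ converges in law to $\mathcal N(0,1)$. For every fixed $j$, we have $\|f^j\|_1^2\to j!$ and $\mathcal H_1(f^j)-\He_j(T)\to0$ in $L^2(\gamma_1)$.
\end{lemma}
\textit{Proof.} Label $z_t$ by $t^2$ and $w_t$ by $-t^2$. By Lemma \ref{count}, the entries of the symmetric coefficient tensor of $f$ are $O((N^{n-2}L)^{-1/2})$. They vanish unless the labels sum to zero. So any $n-1$ indices of a nonzero entry determine the last.

For $1\le r<n$, view the tensor as a matrix with $r$ indices for the rows. Each row has at most $(2N)^{n-r-1}$ nonzero entries, and each column at most $(2N)^{r-1}$. Schur's test shows that its operator norm is $O(L^{-1/2})$. Its Hilbert--Schmidt norm is bounded. Both norms are preserved by the unitary change to real coordinates, and their product bounds the norm of the $r$th contraction of the kernel of $T$. Theorem 1 of \cite{np} states that unit-variance elements of a fixed chaos are asymptotically standard normal if all these contractions tend to zero. This proves the first claim.

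By hypercontractivity, all moments of $T$ converge, so $\E\,\He_j(T)^2\to j!$. The Wick power $\mathcal H_1(f^j)$ is the orthogonal projection of $\He_j(T)$ onto the chaos of order $nj$. It therefore suffices to show that $\|f^j\|_1^2\ge j!$. The coefficients $f_\alpha$ are nonnegative, and $(\sum_\alpha k_\alpha\alpha)!\ge\prod_\alpha k_\alpha!(\alpha!)^{k_\alpha}$ for nonzero multi-indices $\alpha$. Expanding $f^j$ and dropping cross terms gives
\[
\|f^j\|_1^2\ge j!\sum_{\sum k_\alpha=j}\frac{j!}{\prod_\alpha k_\alpha!}\prod_\alpha(\alpha!f_\alpha^2)^{k_\alpha}=j!.
\]
This completes the proof. \hfill$\square$\medskip

The next lemma supplies Gaussian smoothing when there is no noise. The matrix Chernoff bound would require $q$ of order $N\log N$, which is beyond the threshold for $\tau=0$. We use a barrier argument instead.

\begin{lemma}\label{barrier}
For independent uniform $\beta_1,\dots,\beta_q$, the smallest eigenvalue of $\sum_{k\le q}\psi_{\beta_k}\psi_{\beta_k}^\ct$ is at least $q/8$ with probability at least $1-1024N^2/q^2$.
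\end{lemma}
\textit{Proof.} We may assume that $q>32N$. By the divisor bound, each nonzero integer has at most $\sqrt N$ representations as $t^2-u^2$ with $t,u\le N$. So for Hermitian $B$, Parseval's identity and Cauchy--Schwarz give
\begin{equation}\label{var}
\E_\beta\,\psi_\beta^\ct B\psi_\beta=\tr B,\qquad
\operatorname{Var}(\psi_\beta^\ct B\psi_\beta)\le\sqrt N\tr B^2.
\end{equation}
Put $\Gamma_k=\sum_{j\le k}\psi_{\beta_j}\psi_{\beta_j}^\ct+(q/8-k/4)\mathrm{Id}$. Condition on $\Gamma_k$, and suppose that it is positive definite with $\tr\Gamma_k^{-2}\le1/(16N)$. Then $B=(\Gamma_k-\mathrm{Id}/4)^{-1}$ and $\Gamma_{k+1}$ are positive definite, and
\[
\tr B^2\le\frac1{4N},\qquad \tr B\le\frac12,\qquad \tr B^2\le\tr\Gamma_k^{-2}+\frac12\tr B^3.
\]
The last bound uses the convexity of $x^{-2}$. Let $c_j=\psi_{\beta_{k+1}}^\ct B^j\psi_{\beta_{k+1}}$. The Sherman--Morrison formula and $c_2^2\le c_1c_3$ give
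\[
\tr\Gamma_{k+1}^{-2}=\tr B^2-\frac{2c_3}{1+c_1}+\frac{c_2^2}{(1+c_1)^2}\le\tr B^2-\frac{c_3}{1+c_1}.
\]
By \eqref{var},
\[
\E c_1c_3\le\tr B\,\tr B^3+\sqrt N(\tr B^2\,\tr B^6)^{1/2}\le\tr B^3.
\]
Cauchy--Schwarz now gives
\[
\E\frac{c_3}{1+c_1}\ge\frac{(\E c_3)^2}{\E c_3(1+c_1)}\ge\frac12\tr B^3.
\]
Hence $\tr\Gamma_k^{-2}$, stopped when it first exceeds $1/(16N)$, is a nonnegative supermartingale. It starts at $64N/q^2$, so it is stopped with probability at most $1024N^2/q^2$. Otherwise $\Gamma_q$ is positive definite, which is the claim. \hfill$\square$\medskip

\noindent\textit{Proof of Theorem \ref{tv}.} First suppose that $\lambda<\infty$. Put $\delta=\theta/p$, $\mu=\mu_\delta$, $\Delta=\mu-\gamma_\delta$ and $\eta=N\delta$. Since $p\ge N$ and $\lambda_N$ is bounded, \eqref{lambda} gives $\eta\to0$.

\smallskip\noindent\textbf{Step 1: One component.} Fix $v>0$. The series $\widehat\Delta$ has no terms of degree below three. Its leading term is
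\[
\tau\delta^{3/2}\sqrt{r_{21}}\,f\quad\text{if }\tau>0,
\qquad \tfrac12\kappa\delta^2\sqrt{r_{22}}\,f\quad\text{if }\tau=0.
\]
By Lemma \ref{count}, this equals $(1+o(1))\lambda_Nf/p$, and its squared norm has order $\eta^nL/N^2$.

To bound the other terms, note that $\E|a|^{2j}\le C^jj!$, and so $|\E a^j\bar a^k|^2\le C^{j+k}j!\,k!$. By \eqref{trivial} and \eqref{single}, the terms of $\widehat\mu$ of degree above $n$ have total squared norm $O(\eta^{n+1}L/N^2)$. The terms with $R_{31}$ and $R_{13}$, and the series $e^{\delta Q}-1-\delta Q$, have squared norm $O(\eta^4/N^2)$. All of these are negligible. Thus $\|p\widehat\Delta-\lambda f\|_v\to0$ for every fixed $v$. By \eqref{tools} and Lemma \ref{chaos}, for every fixed $j$,
\begin{equation}\label{powers}
\|(p\widehat\Delta)^j-\lambda^jf^j\|_v\to0,\qquad
\limsup_N\binom pj|\Delta^{*j}*\gamma_v|\le e_j(v):=\frac{(\lambda v^{-n/2})^j}{\sqrt{j!}}.
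\end{equation}

\noindent\textbf{Step 2: Many components.} Fix $m\ge1$. For $m\le q\le p$, define
\[
B_q=\sum_{j<m}\binom qj\Delta^{*j}*\gamma_{(q-j)\delta}.
\]
Repeated telescoping gives Bergstr\"om's identity
\[
\mu^{*q}-B_q=\Delta^{*m}*\sum_{k=0}^{q-m}\binom{q-1-k}{m-1}\mu^{*k}*\gamma_{(q-m-k)\delta}.
\]
The sum on the right is a positive measure of mass $\binom qm$. Therefore
\begin{equation}\label{rem}
\limsup_N|(\mu^{*q}-B_q)*\gamma_v|\le e_m(v).
\end{equation}

We have $P_N=\mu^{*p}*\gamma_{1-\theta}$. By passing to subsequences, we may assume that $\theta\to\theta_0$. If $\theta_0<1$, take $v=(1-\theta_0)/2$ and $D_m=B_p*\gamma_{1-\theta}$. Then $\limsup|P_N-D_m|\le e_m(v)$.

If $\theta_0=1$, then $\rho>0$ and $p/N\to\infty$. Write $p=q_1+q_2$ with $|q_1-q_2|\le1$, and take $v=\rho^2/48$. Given the frequency rates, the Gaussian parts of $q_2$ components have covariance $\delta\rho^2\sum_k\psi_{\beta_k}\psi_{\beta_k}^\ct$. By Lemma \ref{barrier}, this is at least $v\,\mathrm{Id}$ with probability $1-o(1)$. Hence $|\mu^{*q_2}-\nu*\gamma_v|\to0$ for some probability measures $\nu$.

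Also, $(q_1-j)\delta\to1/2>2v$ for $j<m$. So by \eqref{powers}, we can write $B_{q_1}=B'*\gamma_v$ with $\limsup|B'|\le K:=\sum_{j\ge0}e_j(v)<\infty$. Apply \eqref{rem} to both terms of
\[
\mu^{*p}-B_{q_1}*B_{q_2}=(\mu^{*q_1}-B_{q_1})*\mu^{*q_2}+B_{q_1}*(\mu^{*q_2}-B_{q_2}).
\]
With $D_m=B_{q_1}*B_{q_2}*\gamma_{1-\theta}$, this gives $\limsup|P_N-D_m|\le(1+K)e_m(v)$. In both cases, the bound tends to zero as $m\to\infty$.

\smallskip\noindent\textbf{Step 3: The likelihood ratio.} The density of $p^j\Delta^{*j}*\gamma_{1-j\delta}$ with respect to $\gamma_1$ is $\mathcal H_1\{(p\widehat\Delta)^je^{-j\delta Q}\}$. Since $N\delta^2\to0$, we have $\|e^{-j\delta Q}-1\|_{1/2}\to0$. By \eqref{tools}, \eqref{powers} and Lemma \ref{chaos}, this density is $\lambda^j\He_j(T)+o(1)$ in $L^2(\gamma_1)$. So, up to $o(1)$, the density of $D_m$ in the two cases is
\[
\sum_{j<m}\frac{\lambda^j}{j!}\He_j(T)
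\qquad\text{or}\qquad
\sum_{j,k<m}\frac{(\lambda/2)^{j+k}}{j!\,k!}\He_{j+k}(T).
\]
As $m\to\infty$, both polynomials converge to $\exp(\lambda T-\lambda^2/2)$, uniformly for bounded $T$. Since $T$ is tight, letting first $N$ and then $m$ tend to infinity proves that
\begin{equation}\label{lr}
\frac{dP_N}{d\gamma_1}-\exp(\lambda T-\lambda^2/2)\longrightarrow0\quad\text{in $\gamma_1$-probability}.
\end{equation}
For $Z\sim\mathcal N(0,1)$, it follows that
\[
d_{\rm TV}(P_N,\gamma_1)=\E_{\gamma_1}\Big(1-\frac{dP_N}{d\gamma_1}\Big)_+
\longrightarrow\E\big(1-e^{\lambda Z-\lambda^2/2}\big)_+=2\Phi(\lambda/2)-1.
\]

Finally, suppose that $\lambda=\infty$. Replace $y$ by $\sqrt c\,y+\sqrt{1-c}\,G$, where $G\sim\gamma_1$ is independent. This preserves $\gamma_1$, replaces $\theta$ by $c\theta$, and cannot increase the total variation distance. For any fixed $\lambda'>0$, choose $c=c_N$ so that the new value of \eqref{lambda} is $\lambda'$. Then $\liminf d_{\rm TV}(P_N,\gamma_1)\ge2\Phi(\lambda'/2)-1$. Let $\lambda'\to\infty$. \hfill$\square$\medskip

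\noindent\textit{Proof of Theorem \ref{lan}.} Under $\gamma_1$, we have $M_1=1+O_P(N^{-1/2})$. Suppose that $\tau=0$. The Wick-ordered form of $|g|^4$, for a standard circular Gaussian $g$, is $|g|^4-4|g|^2+2$. Since $R_{22}=\E_\beta(z\cdot\psi_\beta)^2(w\cdot\bar\psi_\beta)^2$, we obtain
\[
T=\frac{N^2}{2\sqrt{r_{22}}}(M_2-4M_1+2)
=\frac{N^2}{2\sqrt{r_{22}}}\big\{M_2-2M_1^2+2(M_1-1)^2\big\}.
\]
The last term contributes $O_P(L^{-1/2})$. If $\tau>0$, there is no Wick correction, because a hypotenuse differs from both legs. Then
\[
T=r_{21}^{-1/2}\operatorname{Re}\sum_{t_1^2+t_2^2=t_3^2}y(t_1)y(t_2)\overline{y(t_3)}.
\]
In both cases Lemma \ref{count} gives $\widehat T=T+o_P(1)$, so \eqref{lr} proves (a). Part (b) follows from Lemma \ref{chaos}, scale invariance, Le Cam's third lemma \cite[Chapter 6]{vdv} and the Neyman--Pearson lemma.

For (c), take the real and imaginary parts of $N^{-1/2}\sum_ty(t+h)\overline{y(t)}$ for finitely many lags $h\ge1$. Under $\gamma_1$ they are asymptotically normal. They lie in the second chaos, so they are uncorrelated with $T$. For vectors of elements of fixed chaoses with converging covariances, componentwise asymptotic normality implies joint asymptotic normality \cite{pt}. These variables are thus asymptotically independent of $T$. By Le Cam's third lemma, their joint limit law is unchanged under $P_N$. By contiguity, $M_1\to1$ under $P_N$ as well. This proves (c). \hfill$\square$

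\subsection*{B.2\quad Proofs for arbitrary components}
\noindent\textit{Proof of Theorem \ref{upper}.} Uniformly over the alternative,
\[
\|\epsilon\|^2=(1+o_P(1))N\sigma^2,\qquad \|y\|^2=(1+o_P(1))(\|x\|^2+N\sigma^2).
\]
So the residual sum of squares is at most $(1+o_P(1))\|y\|^2/(1+s)$. Since $s\ge s_0$, the test rejects with probability tending to one.

For the null hypothesis, take a unit vector in $\mathcal C_p$. Round its amplitudes to within $N^{-3}$ and its frequency rates to within $N^{-5}$. Since $p\le N$, the vector moves by at most $2N^{-3/2}$. After normalization, we obtain a $4N^{-3/2}$-net of at most $N^{12p}$ unit vectors. If the test rejects, the distance from $y/\|y\|$ to the complex line through some net vector is at most
\[
(1+s)^{-1/4}+5N^{-3/2}\le(1+s)^{-1/4}(1+1/N).
\]
For a fixed line, the squared distance has distribution function $u^{N-1}$ on $[0,1]$. The level is therefore at most
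\[
e^2N^{12p}(1+s)^{-(N-1)/2}\le e^2(1+s)^{1/2-N/10}\longrightarrow0.
\]
This proves the theorem. \hfill$\square$\medskip

\noindent\textit{Proof of Theorem \ref{lower}.} It suffices to construct the random signal. Indeed, conditioning it on the alternative changes the law of the data by $o(1)$, so every test has risk at least $1-o(1)$.

If $s>\sqrt N$, then $p\ge4N$. Choose a prime $\ell\in(2N,4N]$. Use the rates $2\pi k/\ell$, $0\le k<\ell$, with independent circular Gaussian amplitudes of variance $2s/\ell$. The squares $1,4,\dots,N^2$ are distinct modulo $\ell$, so $x\sim\gamma_{2s}$ exactly. Since $\sum_k|A_k|^2=O_P(s)$, all the requirements hold. Assume from now on that $s\le\sqrt N$.

\smallskip\noindent\textbf{Step 1: Approximating a Gaussian vector.} Let $a$ be uniform on the unit circle, and let $\Delta=\mu_\delta-\gamma_\delta$. Suppose that $\eta:=2N\delta/v\le L/10$. By \eqref{trivial}, \eqref{tools} and \eqref{single},
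\begin{align*}
\chi^2(\mu_\delta*\gamma_v\,\|\,\gamma_{v+\delta})
&=\|\widehat\Delta e^{-\delta Q}\|_{v+\delta}^2
\le\|\widehat\Delta\|_{v/2}^2\,\|e^{-\delta Q}\|_{v/2}^2\\
&\le C\sum_{k\ge2}\Big\{\frac{L\eta^{2k}}{N^2(k!)^2}+\Big(\frac{\eta^2}N\Big)^k\Big\}
\le\frac{CLe^{2\eta}}{N^2}\le CLN^{-9/5}.
\end{align*}
Let $\mathcal W$ be the quadratic Wasserstein distance. Talagrand's inequality \cite{tal} states that $\mathcal W(P,\gamma_v)^2\le v\,\mathrm{KL}(P\|\gamma_v)$, and we have $\mathrm{KL}\le\chi^2$.

Choose a geometric sequence $L^{-5}=v_0<\dots<v_{p_1}=2s$ of ratio at most $1+L/(20N)$, with
\[
p_1\le21N\log(2sL^5)/L=O(N).
\]
Let $X_1$ be a sum of $p_1$ independent chirps with laws $\mu_{v_k-v_{k-1}}$, and let $\nu_1$ be its law. Convolution does not increase $\mathcal W$. So the triangle inequality gives
\[
\mathcal W(\nu_1*\gamma_{v_0},\gamma_{2s})
\le\sum_{k=1}^{p_1}\mathcal W(\mu_{v_k-v_{k-1}}*\gamma_{v_{k-1}},\gamma_{v_k})
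\le C\sqrt{sL}\,N^{1/10}=o(\sqrt{Nv_0}).
\]
Hence $X_1$ can be coupled with $G\sim\gamma_{2s}$ so that $\E\|G-X_1\|^2\le2NL^{-5}$. With probability at least $1-2/L$, we have $\|G-X_1\|^2\le NL^{-4}$. We work on this event, and set $x=0$ outside it.

\smallskip\noindent\textbf{Step 2: Removing the peaks.} Apply the sequential least squares procedure of \cite{source} to $G-X_1$. That is, repeatedly subtract the projection of the current residual onto the $\psi_\beta$ that maximizes its periodogram-type function. Stop when this maximum is at most $L^{-3}$. Each step lowers the residual sum of squares by more than $L^{-3}$, so there are at most $N/L$ steps. We obtain
\[
G=X_1+X_2+U,\qquad \max_\beta|\psi_\beta^\ct U|^2\le NL^{-3},
\]
where $X_2$ has at most $N/L$ components.

\smallskip\noindent\textbf{Step 3: Sampling the residual.} Condition on $(G,X_1)$. Put
\[
q=\lceil N/L\rceil,\qquad \delta=\frac{4N}{q^2L^3},\qquad
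h(\beta)=\frac{\psi_\beta^\ct U}{q\sqrt\delta}=\sum_{u=1}^Nh_ue^{-i\beta u^2}.
\]
Then $N\delta\le4/L$, $q\delta\le4/L^2$, $|h|\le1/2$ and $\sum_u|h_u|^2\le1/4$. Draw $(a,\beta)$ with density $1+2\operatorname{Re}\{\bar ah(\beta)\}\in[0,2]$ relative to the uniform law on the unit circle times $[0,2\pi)$. Let $\xi=\sqrt\delta\,a\psi_\beta$, and call its law $\nu$. Then
\[
\E\xi=U/q,\qquad\E\xi\xi^\ct=\delta\,\mathrm{Id},\qquad\E\xi\xi^\top=0.
\]
So the terms of $\widehat\nu$ of degree at most two are $1+\Lambda+\delta Q$, where $\Lambda=(z\cdot U+w\cdot\bar U)/q$ and $\|\Lambda\|_1^2\le\delta/2$.

The moment $\E\,\xi_{t_1}\xi_{t_2}\bar\xi_{u_2}$ equals $\delta^{3/2}h_{u_1}$ if $t_1^2+t_2^2=u_1^2+u_2^2$ for some $u_1\in[1,N]$, and is zero otherwise. Apart from their conjugates, there are no other nonzero third moments. By \eqref{moments} and Lemma \ref{count}(b), the cubic part of $\widehat\nu$ has squared $\|\cdot\|_1$ norm $O(\delta^3NL^2)=O(\delta^2L)$. The density of $(a,\beta)$ is at most two, so by \eqref{moments} and \eqref{trivial} the higher terms have squared norm at most
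\[
4\sum_{k\ge4}\frac{(2\delta)^k}{k!}N^{k-4}r_{22}=O(\delta^4N^2L)=O(\delta^2).
\]

The circular Gaussian law with mean $U/q$ and covariance $\delta\,\mathrm{Id}$ has transform $e^{\Lambda+\delta Q}$. We have
\[
e^{\Lambda+\delta Q}-1-\Lambda-\delta Q
=(e^\Lambda-1-\Lambda)+(e^{\delta Q}-1-\delta Q)+(e^\Lambda-1)(e^{\delta Q}-1).
\]
By \eqref{tools} and the identity $\|\Lambda^k\|_v^2=k!\,\|\Lambda\|_v^{2k}$, the three terms have norms $O(\delta)$, $O(N\delta^2)$ and $O(\delta\sqrt{N\delta})$. Each is $O(\delta)$. Consequently
\begin{equation}\label{sample}
\|\widehat\nu-e^{\Lambda+\delta Q}\|_1=O(\delta\sqrt L).
\end{equation}

Let $x=X_1+X_2+\xi^{(1)}+\dots+\xi^{(q)}$, where the $\xi^{(j)}$ are conditionally independent copies of $\xi$. Replace them one at a time by the Gaussian vectors just described. By \eqref{tools} and \eqref{sample}, this changes the conditional law of $x+\epsilon$ by $O(q\delta\sqrt L)=O(L^{-3/2})$ in total variation. The resulting conditional law is circular Gaussian with mean $G$ and covariance $(1+q\delta)\mathrm{Id}$. Averaging over $(G,X_1)$ shows that the law of $x+\epsilon$ is within $O(1/L)$ of $\gamma_{1+2s+q\delta}$.

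It remains to check that $x$ lies in the alternative with probability tending to one. It has at most $p_1+2N/L+1\le p$ components. The conditional mean of $\|x-G\|^2$ is at most $qN\delta=o(N)$, so $\|x\|^2=(2+o_P(1))sN$. The squared moduli of the amplitudes in the three steps are at most $2s$, $L^{-4}$ and $\delta$, and all three are below $sN$. This completes the proof. \hfill$\square$

\end{document}
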